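# Estimating ∫f² in Analysis of Variance with Many Parameters: Design Conditions and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The scale parameter $\gamma=\int f^2$ of Wilcoxon rank methods is studied in linear models with an intercept, where the number of parameters may be comparable with the number of observations. The errors are independent with common density $f$. Neither symmetry nor moments are assumed. Let $N_\ell$ count the error contrasts having $\ell$ entries $\pm1$ and all others zero, and let $\Lambda=\max_\ell N_\ell^{1/\ell}$.

If $\Lambda\to\infty$, then $\gamma$ can be estimated consistently for every square integrable $f$. In analysis of variance layouts with bounded replication this condition is also necessary. In arbitrary additive two-way layouts it is necessary and sufficient for consistency that is uniform on a Sobolev ball.

For every two-way layout with bounded replication, the minimax rate on such a ball is found within a squared logarithmic factor. For balanced one-way layouts with any group size $k\ge2$, the exact rate is found, and a within-group estimate attains it.

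## 1. INTRODUCTION

Suppose that $Y=\mu+e$, where $\mu$ lies in a known subspace $V$ of $\mathbb R^n$ containing the constant vectors, and $e_1,\dots,e_n$ are independent with density $f$. In the rank analysis of this model with Wilcoxon scores, $\gamma=\int f^2$ takes the place that the error variance has in least squares.

Lehmann (1963) and Schweder (1975) estimated $\gamma$ in simple location problems. Sievers (1982) used differences of residuals to obtain consistency in a linear model of fixed dimension, for every square integrable $f$; see also Koul, Sievers and McKean (1987). His argument needs fitted values whose differences are uniformly consistent. He also suggested, for grouped data, using only the differences within groups.

For a single sample from a density with $s$ derivatives, the minimax rate is $n^{-1/2}+n^{-4s/(4s+1)}$; see Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996). Mammen (1996) showed that residuals become biased substitutes for the errors as the dimension grows.

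Many designed experiments have only a few observations for each parameter, so their fitted values are not consistent at all. A finite error variance can still be estimated, provided the residual degrees of freedom tend to infinity. This paper asks what replaces the degrees of freedom when the target is $\gamma$.

For the layouts named in the Summary, the answer is $\Lambda$. It can behave very differently from the degrees of freedom. There are block designs in which 99 percent of the degrees of freedom belong to error and yet no estimate of $\gamma$ is consistent for all $f$. There are others in which that fraction tends to zero and a consistent estimate exists. The necessity results concern analysis of variance layouts only. With generic continuous covariates there are no $\pm1$ contrasts, although Sievers's theorem may apply.

Several ideas are borrowed.

- Delaigle, Hall and Meister (2008) estimate the modulus of an error characteristic function from replicates.
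- The description of two-way contrasts by cycles is classical. Halkiewicz (2026) uses it for exact inference on a regression coefficient.
- The general estimate below combines the extraction of a spread subfamily, as in Alweiss, Lovett, Wu and Zhang (2021), with a reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen (2013).
- The lower bounds are related to second moment and erasure arguments for group synchronization; see Perry, Wein, Bandeira and Moitra (2016) and Abbe and Boix (2018). They also use the moment matching method of Lepski, Nemirovski and Spokoiny (1999).

## 2. MAIN RESULTS

Proofs for this section and for Section 4 are collected in the Appendix.

Let $\varphi$ be the characteristic function of $f$ and put $\rho=|\varphi|$. Then $\gamma=(2\pi)^{-1}\int\rho^2$. For $s>0$ define
$$\mathcal F_s=\Big\{f:\int|t|^{2s}\rho(t)^2\,dt\le1\Big\},\qquad R_s=\inf_{\hat\gamma}\ \sup_{f\in\mathcal F_s,\ \mu\in V}E|\hat\gamma-\gamma|.$$
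On $\mathcal F_s$ one has $\gamma\le1$ and $\int_{|t|>T}\rho^2\le T^{-2s}$. By a change of scale, the bound 1 defining $\mathcal F_s$ may be replaced by any constant. The letters $c,C$ denote positive constants depending at most on $s$ and on the number $d$ below.

A *contrast* is a vector in $V^\perp$. A *sign contrast* is a nonzero contrast $\sigma$ with entries in $\{-1,0,1\}$. Its length $|\sigma|$ is its number of nonzero entries. Let $N_\ell$ be the number of sign contrasts of length $\ell$, and put
$$\Lambda=\max\big\{1,\ \max_\ell N_\ell^{1/\ell}\big\}.$$
A sign contrast has equally many entries of each sign. Hence, with no symmetry assumption,
$$E\cos(t\,\sigma\cdot Y)=\rho(t)^{|\sigma|}.\tag{2.1}$$

The contrasts may overlap heavily, so they must be combined with care. Suppose $\Lambda>1$ and choose $\ell$ with $N_\ell=\Lambda^\ell$. Regard a vector in $\{-1,0,1\}^n$ as a set of signed indices. Let $F$ be maximal among the signed sets that are contained in at least $N_\ell(2/\Lambda)^{|F|}$ sign contrasts of length $\ell$. The empty set qualifies and no set of size $\ell$ or more does. Thus $m=\ell-|F|\ge1$.

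Let $\mathcal P$ consist of the vectors $\sigma-F$, where $\sigma\supset F$ is a sign contrast of length $\ell$. Define
$$Q(t)=|\mathcal P|^{-2}\sum_{\tau,\tau'}6^{-|\tau-\tau'|}\cos\big(t(\tau-\tau')\cdot Y\big),$$
where the sum is over the pairs in $\mathcal P$ for which $\tau-\tau'$ has entries in $\{-1,0,1\}$. It will be seen that $Q\ge0$. The proposed estimates are
$$\hat\rho(t)=6\,Q(t)^{1/(2m)},\qquad \hat\gamma_T=\frac1{2\pi}\int_{-T}^T\hat\rho(t)^2\,dt.\tag{2.2}$$
No claim is made that they can be computed quickly for every design.

**LEMMA 2.1** *If $\Lambda>1$, then $E\{\hat\rho(t)-\rho(t)\}^2\le72/\Lambda$ for every $f$, $\mu$ and $t$.*

**THEOREM 2.1** *If $\Lambda>1$, then for every square integrable $f$ and every $\mu\in V$,*
$$E|\hat\gamma_T-\gamma|\le C\big\{(\gamma T/\Lambda)^{1/2}+T/\Lambda\big\}+\int_{|t|>T}\rho^2,$$
*where $C$ is absolute. In particular, if $\Lambda\to\infty$, the choice $T=\Lambda^{1/2}$ is consistent for every such $f$, and its risk tends to zero uniformly on each $\mathcal F_s$.*

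The converse results use one or another of the following assumptions.

**ASSUMPTION (A1)** $V$ is spanned by integer vectors $x$ with $\sum_i|x_i|\le d$.

This covers any analysis of variance model, with or without interactions, in which each level of each term other than the grand mean is observed at most $d$ times.

**ASSUMPTION (A2)** The model is an additive two-way layout. That is, each observation belongs to one row and one column, and its mean is a row effect plus a column effect. The cell counts are arbitrary.

**ASSUMPTION (A3)** Assumption (A2) holds, and no row or column contains more than $d$ observations.

Note that (A3) implies (A1).

**THEOREM 2.2** *(a) Given $d$ and $\Lambda_*\ge1$, there are $\Delta>0$ and two smooth bounded densities $f_0,f_1$, with all moments finite, having the following property. Whenever (A1) holds and $\Lambda\le\Lambda_*$, every estimate satisfies*
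$$\sup_{f\in\{f_0,f_1\},\ \mu\in V}P(|\hat\gamma-\gamma|\ge\Delta)\ge1/8.$$
*(b) Under (A2), every estimate satisfies*
$$\sup_{f\in\mathcal F_s,\ \mu\in V}P\big(|\hat\gamma-\gamma|\ge c\Lambda^{-4s/(2s+1)}\big)\ge1/8,$$
*where $c$ depends only on $s$.*

The two theorems together give the design condition.

**COROLLARY 2.1** *Consider a sequence of models $V_n$.*

*(a) Let (A1) hold with $d$ fixed. There is an estimate that is consistent for every square integrable $f$ and every sequence $\mu_n\in V_n$ if and only if $\Lambda\to\infty$.*

*(b) Let (A2) hold and fix $s>0$. Then $R_s\to0$ if and only if $\Lambda\to\infty$.*

Under (A3) the rate can also be found, design by design. Here $N_2$ is the number of ordered pairs of observations that share a cell.

**THEOREM 2.3** *Let (A3) hold, let $s>0$, and put*
$$T_*=\max\big\{N_2^{1/(4s+1)},\ \Lambda^{1/(2s+1)}\big\}.$$
*Then*
$$\frac{c\,T_*^{-2s}}{\log^2(2T_*)}\ \le\ R_s\ \le\ C\,T_*^{-2s}.$$
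*In particular, with at most one observation in each cell, the minimax rate is $\Lambda^{-2s/(2s+1)}$ within a squared logarithmic factor.*

## 3. APPLICATION TO BLOCK DESIGNS

A two-way layout defines a bipartite multigraph whose vertices are the rows and columns and whose edges are the observations. Contrasts are the edge functions that sum to zero at each vertex. Alternating signs around a cycle $\mathcal C$ give a sign contrast $\sigma_{\mathcal C}$. Two observations in the same cell form a cycle of length 2. Let $c_\ell$ be the number of cycles of length $\ell$.

**REMARK 3.1** *Let (A2) hold, suppose the graph has a cycle, and put $\Lambda_0=\max_\ell c_\ell^{1/\ell}$. Then $\Lambda_0\le\Lambda\le2\Lambda_0$.*

*Proof:* The first inequality follows from $N_\ell\ge2c_\ell$. Given a sign contrast, direct its positive edges from row to column and its negative edges the other way. In-degrees then equal out-degrees, so the contrast splits into signed cycles with disjoint edges. All cycles have even length. Thus, for $z=1/(2\Lambda_0)$,
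$$1+\sum_\ell N_\ell z^\ell\le\prod_{\mathcal C}(1+2z^{|\mathcal C|})\le\exp(2/3)<2.$$
Hence $N_\ell\le z^{-\ell}$ for every $\ell$. ∎

**REMARK 3.2** *Let (A3) hold and let the shortest cycle have length $g$. Then $\Lambda\le2d\,n^{1/g}$. If every observation lies on a cycle of length $g$, then also $\Lambda\ge n^{1/g}/2$.*

*Proof:* An edge lies on at most $d^\ell$ cycles of length $\ell$, so $c_\ell\le nd^\ell$. Under the additional condition, $c_g\ge n/g$. Apply Remark 3.1. ∎

Three examples follow from these remarks.

1. For each $d\ge3$ there are arbitrarily large $d$-regular bipartite graphs with $g\ge c\log n$; take double covers of the graphs of Erdős and Sachs (1963). Here $\dim V\le2n/d$, but $\Lambda$ is bounded. No estimate of $\gamma$ is consistent for all $f$, even among smooth densities with all moments finite.

2. Take disjoint cycles of length $g$, where $g\to\infty$ and $g=o(\log n)$. Then $\dim V/n\to1$, but $\gamma$ can be estimated consistently.

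3. Take disjoint $2\times2$ tables with one observation in each cell. The rate is $n^{-s/(4s+2)}$ within logarithmic factors. This is slower than $n^{-1/4}$ for every $s$.

## 4. THE WITHIN-GROUP ESTIMATE

Now consider Sievers's suggestion for grouped data. Let there be $n/k$ groups of size $k\ge2$, each with its own location. The group size need not be bounded. Let $\tilde\gamma_T$ be the average of
$$\frac{\sin T(Y_i-Y_j)}{\pi(Y_i-Y_j)}$$
over all pairs within the same group. This is a window estimate with his within-group weights. The uniform window has been replaced by one suited to every degree of smoothness.

**THEOREM 4.1** *In the balanced one-way layout, for all $s>0$ and $2\le k\le n$,*
$$c\big\{n^{-1/2}+(nk)^{-2s/(4s+1)}\big\}\le R_s\le C\big\{n^{-1/2}+(nk)^{-2s/(4s+1)}\big\},$$
*with constants depending only on $s$. The upper bound is attained by $\tilde\gamma_T$ with $T=(nk)^{1/(4s+1)}$.*

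Thus comparisons between groups cannot improve the minimax rate. The rate $n^{-1/2}$ is attainable exactly when $k$ is at least of order $n^{1/(4s)}$. The case $k=n$ is the known one-sample result.

## 5. APPENDIX

### Proof of LEMMA 2.1

Fix $t$. Given the errors, draw independent angles $\omega_i$ with densities $1+\frac13\cos(\omega_i-te_i)$ relative to the uniform law. Then
$$E[\exp(\mathrm i\omega_i)\mid e]=\tfrac16\exp(\mathrm ite_i),\qquad E[\exp(2\mathrm i\omega_i)\mid e]=0.$$
Put $S=|\mathcal P|^{-1}\sum_\tau\exp(\mathrm i\tau\cdot\omega)$. Every $\tau-\tau'$ is a contrast, so $Q=E[|S|^2\mid e]\ge0$. All $\tau\in\mathcal P$ have the same number of positive entries and the same number of negative entries. Therefore $|ES|=(\rho/6)^m$.

*The second moment.* By maximality of $F$, a signed set $A$ is contained in at most a fraction $(2/\Lambda)^{|A|}$ of $\mathcal P$. Write $x=\rho^2/36$. By (2.1),
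$$EQ\le|\mathcal P|^{-2}\sum_{\tau,\tau'}x^{m-|\tau\cap\tau'|}\le|\mathcal P|^{-2}\sum_{\tau,\tau'}\ \sum_{A\subset\tau\cap\tau'}x^{m-|A|}\le(x+2/\Lambda)^m.$$
Jensen's inequality gives
$$E\hat\rho^2\le\rho^2+72/\Lambda.\tag{5.1}$$

*The first moment.* Write $\Gamma(X)=\exp E\log X$. For bounded $G\ge0$,
$$\Gamma\big(E[G(\omega)\mid e]\big)\ge\big(E\sqrt{G(\omega)}\big)^2.\tag{5.2}$$
This is a form of Corollary 1.11 of Mossel, Oleszkiewicz and Sen (2013). A direct proof is as follows.

Consider one coordinate, and let $\nu$ be the marginal law of the angle. Its density is at most $4/3$, while the conditional density is at least $2/3$. So the conditional law is $(\nu+\nu_e)/2$, where $\nu_e$ is a probability measure whose average over $e$ is $\nu$. Normalize $\int G\,d\nu=1$ and put $h=\int G\,d\nu_e$, so that $Eh=1$. For $y\ge0$,
$$\log\frac{1+y^2}2\ge2(y-1)-\frac{y^2-1}2,$$
because the difference vanishes at 1 and has derivative $(y-1)(y^2-y+2)/(1+y^2)$. Hence
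$$E\log\frac{1+h}2\ge2(E\sqrt h-1)\ge2\log E\sqrt h\ge2\log\int\sqrt G\,d\nu.$$
This is (5.2) for one coordinate.

For several coordinates, let $G_w$ be the conditional expectation of $G(w,\omega_2,\dots,\omega_n)$ given $e_2,\dots,e_n$. The case just proved bounds the left side of (5.2) below by $\{\Gamma(\int\sqrt{G_w}\,d\nu(w))\}^2$. Since $\Gamma$ is concave, this is at least $\{\int\Gamma(G_w)^{1/2}d\nu(w)\}^2$. Induction proves (5.2).

Taking $G=|S|^2$ gives $\Gamma(Q)\ge|ES|^2=(\rho/6)^{2m}$. Thus $E\hat\rho\ge\Gamma(\hat\rho)\ge\rho$. Expand $E(\hat\rho-\rho)^2$ and use (5.1). ∎

### Proof of THEOREM 2.1

Lemma 2.1 gives $E|\hat\rho^2-\rho^2|\le2\rho(72/\Lambda)^{1/2}+72/\Lambda$. Integrate over $[-T,T]$, use $\int_{-T}^T\rho\le(4\pi\gamma T)^{1/2}$, and add the omitted tail. ∎

### Two lemmas for the lower bounds

Let $M$ be the orthogonal projection on $V^\perp$.

**LEMMA 5.1** *Suppose two priors for $f$ give laws of $Me$ whose total variation distance is at most $1/2$. Suppose $\gamma\le b$ with probability at least $7/8$ under the first, and $\gamma\ge b+2\Delta$ with probability at least $7/8$ under the second. Then every estimate satisfies $\sup P(|\hat\gamma-\gamma|\ge\Delta)\ge1/8$, where the supremum is over $\mu\in V$ and any class of densities carrying both priors.*

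*Proof:* Let $\mu$ be normal on $V$ with covariance $B^2I$. As $B\to\infty$, the distance between the laws of $((I-M)Y,MY)$ and $(\mu,Me)$ tends to zero. So the two error probabilities of the test $\hat\gamma\ge b+\Delta$ sum to at least $1/2-o(1)$. Each is at most $1/8$ plus the stated supremum. ∎

Fix a rapidly decreasing smooth density $f_0$ whose characteristic function $\varphi_0$ vanishes for $|t|\ge1/(4d)$. One can take the normalized squared modulus of the Fourier transform of a smooth function with small support. For real $a=(a_1,\dots,a_J)$, put
$$q_a(x)=1+2\sum_{j=1}^Ja_j\cos jx,\qquad f_a=f_0\,q_a.$$
Set $a_0=1$, and $a_j=0$ for $j>J$. Norms of functions of $n$ angles will refer to the uniform law.

**LEMMA 5.2** *Let (A1) hold and let $q_a\ge0$. Then $f_a$ is a density and $\gamma(f_a)=\gamma(f_0)(1+2\sum_{j\ge1} a_j^2)$. The likelihood ratio of $Me$ under $f_a$ with respect to $f_0$ is*
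$$L_a(e)=\sum_{\tau\in\mathbb Z^n\cap V^\perp}\Big(\prod_ia_{|\tau_i|}\Big)\exp(\mathrm i\tau\cdot e).$$
*Under $f_0$ the errors are uniform modulo $2\pi$.*

*Proof:* The characteristic function of $f_a$ is $\sum_ja_{|j|}\varphi_0(t+j)$, and its terms have disjoint supports. This proves the first assertions. The last holds because $\varphi_0$ vanishes at the nonzero integers.

For $\xi\in V^\perp$,
$$E_{f_a}\exp(\mathrm i\xi\cdot e)=\sum_{\tau\in\mathbb Z^n}\prod_ia_{|\tau_i|}\varphi_0(\xi_i+\tau_i).$$
If $\tau\notin V^\perp$, some spanning vector $x$ in (A1) has $|x\cdot(\xi+\tau)|\ge1$. Then $\max_i|\xi_i+\tau_i|\ge1/d$, and the term vanishes. The remaining sum is $E_{f_0}[L_a(e)\exp(\mathrm i\xi\cdot e)]$. Since $L_a$ depends only on $Me$, uniqueness of Fourier transforms finishes the proof. ∎

### Proof of THEOREM 2.2

(a) Take $J=1$, $a_1=(4\Lambda_*)^{-1/2}$ and $f_1=f_a$. Then
$$\|L_a-1\|_2^2=\sum_{\ell\ge2}N_\ell a_1^{2\ell}\le\sum_{\ell\ge2}4^{-\ell}=1/12,$$
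while $\gamma(f_1)-\gamma(f_0)=\gamma(f_0)/(2\Lambda_*)$. Apply Lemma 5.1.

(b) Put $\varepsilon=1/(3\Lambda)$ and $h=\varepsilon^{2/(2s+1)}$. Compare the two error laws
$$\varepsilon N(0,4h^2)+(1-\varepsilon)N(0,B^2),\qquad \varepsilon N(0,h^2)+(1-\varepsilon)N(0,B^2).$$
As $B\to\infty$, their Sobolev integrals have limits at most $C\varepsilon^2h^{-1-2s}=C$. The difference of their values of $\gamma$ tends to $\varepsilon^2/(4\sqrt\pi h)=c\Lambda^{-4s/(2s+1)}$.

Let $U$ be the set of observations drawn from the first component. It has the same law in both cases, and it contains a cycle with probability at most $\sum_{\ell\ge2}(\varepsilon\Lambda)^\ell=1/6$.

Suppose $U$ contains no cycle. Then no nonzero contrast is supported in $U$. Given $U$, the other errors therefore contribute to $Me$ a vector equal to $B$ times a nondegenerate normal vector on $V^\perp$. The distance between the two conditional laws of $Me$ tends to zero as $B\to\infty$. Apply Lemma 5.1 with $B$ large. ∎

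### Proof of THEOREM 2.3: upper bound

If there is no cycle, then $T_*=1$ and the bound is trivial. Otherwise, a cycle of length $\ell$ shares an edge with at most $\ell d^\ell\le(2d)^\ell$ cycles of that length. A greedy choice gives $N\ge c_\ell/(2d)^\ell$ cycles of length $\ell$ with disjoint edges. The average $U(t)$ of $\cos(t\sigma_{\mathcal C}\cdot Y)$ over them has mean $\rho(t)^\ell$ and variance at most $1/N$.

Choose $\ell$ with $c_\ell\ge(\Lambda/2)^\ell$, as Remark 3.1 allows. Then
$$E\big|U(t)_+^{2/\ell}-\rho(t)^2\big|\le E\big|U(t)-\rho(t)^\ell\big|^{2/\ell}\le N^{-1/\ell}\le4d/\Lambda.$$
So $(2\pi)^{-1}\int_{-T}^TU_+^{2/\ell}$ has risk at most $CT/\Lambda+T^{-2s}$. Take $T=\Lambda^{1/(2s+1)}$.

If $N_2>0$, one may instead use $\ell=2$ and the estimate $(2\pi)^{-1}\int_{-T}^TU$. It averages $N\ge cN_2$ independent terms $\sin(TD)/(\pi D)$, where $D$ is a difference of two errors. The density of $D$ is at most $\gamma$, so each term has second moment at most $\gamma T/\pi$. The risk is at most $C(T/N_2)^{1/2}+T^{-2s}$. Take $T=N_2^{1/(4s+1)}$ and use the better of the two estimates. ∎

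### Proof of THEOREM 2.3: lower bound

By Lemma 5.2, $\gamma(f_a)$ is linear in the $a_j^2$. The plan is to show that the likelihood is close to a polynomial in which no $a_j$ occurs to the power two, and then to match the higher moments.

Let $J=\max(J_0,\lceil T_*\rceil)$ and $z=\kappa J^{-1-2s}$. Here $J_0$ is a large absolute constant, and $\kappa=\kappa(s,d)>0$ is small. Then
$$Jz\le\kappa,\qquad \Lambda z\le\kappa,\qquad JN_2z^2\le\kappa^2.\tag{5.3}$$
Call $a\in[-\sqrt z,\sqrt z]^J$ *good* if $\|q_a-1\|_\infty\le1/2$. For good $a$, the Sobolev integral of $f_a$ is at most $1+Jz(J+1)^{2s}\le C$.

For a nonempty connected set $A$ of edges, let $w_A$ be the sum of the terms of $L_a$ for which $\tau$ has support exactly $A$. For an arbitrary edge set $F$, let $w_F$ be the product of $w_A$ over its components. A contrast splits into contrasts on the components of its support, so
$$L_a=Z[w]:=\sum_Fw_F.$$
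This is the polymer representation familiar in statistical mechanics. The next lemma controls a change in its weights.

**LEMMA 5.3** *Let $a$ be good. For each connected $A$, let $v_A$ be a complex trigonometric polynomial whose frequencies are integer contrasts with support exactly $A$. Then*
$$\|Z[w+v]-L_a\|_1^2\le\exp\Big(\sum_A16^{d|A|}\|v_A\|_2^2\Big)-1.$$

*Proof:* Write $q=q_a$, and define $v_F$ as a product over components. Let $\bar F$ consist of all edges sharing a vertex with an edge of $F$. Then $F\subset\bar F$ and $|\bar F|\le2d|F|$.

Give the vertices independent uniform angles, and let $\theta_i$ be the sum of the angles at the ends of edge $i$. Averaging over $\theta$ retains exactly those frequencies that are contrasts. Therefore
$$Z[w+v](y)=\sum_Fv_F(y)\,E_\theta\prod_{i\notin\bar F}q(y_i-\theta_i).$$
The term $F=\emptyset$ is $L_a$. Also $v_F(y)=v_F(y-\theta)$. Put $s_F(y)=v_F(y)/\prod_{i\in\bar F}q(y_i)$, and let $E_q$ denote expectation for independent angles with density $q$. It follows that
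$$\|Z[w+v]-L_a\|_1^2\le\Big(E_q\Big|\sum_{F\ne\emptyset}s_F\Big|\Big)^2\le\sum_{F,F'\ne\emptyset}\big|E_q\,s_F\overline{s_{F'}}\big|.$$

Suppose $i\in F\setminus\bar F'$. The factor $q(y_i)$ cancels in the corresponding integral, which then depends on $y_i$ only through $v_F$. Since $v_F$ has uniform mean zero in $y_i$, the term vanishes. So only pairs with $F\subset\bar F'$ and $F'\subset\bar F$ contribute. For these, $q\ge1/2$ gives
$$\big|E_q\,s_F\overline{s_{F'}}\big|\le2^{|\bar F\cap\bar F'|}\|v_F\|_2\|v_{F'}\|_2\le\tfrac12\big(2^{|\bar F|}\|v_F\|_2^2+2^{|\bar F'|}\|v_{F'}\|_2^2\big).$$
Each $F$ has at most $2^{|\bar F|}$ partners. The total is thus at most $\sum_{F\ne\emptyset}16^{d|F|}\|v_F\|_2^2$. The summand factors over the components of $F$, and the lemma follows. ∎

Let $\tilde L_a$ be obtained from $Z[w]$ by setting $w_A=0$ unless $A$ is a cycle of length at least 4. For a cycle $\mathcal C$ of length $\ell$,
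$$w_{\mathcal C}(y)=2\sum_{j=1}^Ja_j^\ell\cos(j\sigma_{\mathcal C}\cdot y).\tag{5.4}$$

**LEMMA 5.4** *Let $\kappa$ be small and let $a$ be good.*

*(a) $\|\tilde L_a-L_a\|_1\le C\kappa$.*

*(b) If $a_j$ is replaced by a variable $\zeta$, then $\tilde L$ becomes a polynomial $\sum_{r\ge0}(\zeta^2/z)^rH_r$ with $H_1=0$ and $\|H_r\|_1\le2\cdot4^{-r}$.*

*Proof:* If $A$ is a tree, then $w_A=0$. In general a contrast on $A$ is determined by its values off a spanning tree. If $A$ has $b$ vertices, it follows that
$$\|w_A\|_2^2\le z^{|A|}(2J)^{|A|-b+1}.$$

Let $A$ be a discarded set that is not a tree, and let $\mathcal C$ be a shortest cycle in it. If $|\mathcal C|=2$, then $b\ge2$ gives
$$\|w_A\|_2^2\le2Jz^2(2Jz)^{|A|-2}.$$
If $|\mathcal C|\ge4$, then $A\ne\mathcal C$, and no further edge of $A$ joins two vertices of $\mathcal C$. Hence $b\ge|\mathcal C|+1$, and
$$\|w_A\|_2^2\le z^{|\mathcal C|}(2Jz)^{|A|-|\mathcal C|}.$$

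At most $(2d)^{2r}$ connected sets of $r$ edges contain a given edge. Indeed, each is traced by a walk of $2r-2$ steps through adjacent edges. With $D=4d^2\,16^d$, (5.3) now gives
$$\sum_{A\text{ discarded}}16^{d|A|}\|w_A\|_2^2\le\Big\{2Jc_2(Dz)^2+\sum_{\ell\ge4}(D\Lambda z)^\ell\Big\}\sum_{r\ge0}(2DJz)^r\le C\kappa^2.$$
Lemma 5.3, with $v_A=-w_A$ on the discarded sets, proves (a).

By (5.4), the powers of $\zeta$ in $\tilde L$ are sums of even integers that are at least 4. This gives the form of the polynomial and $H_1=0$. For complex $\zeta$ with $|\zeta|=2\sqrt z$, apply Lemma 5.3 again, now also taking
$$v_{\mathcal C}=2(\zeta^\ell-a_j^\ell)\cos(j\sigma_{\mathcal C}\cdot y)$$
on the retained cycles. Here $\|v_{\mathcal C}\|_2^2\le8(4z)^\ell$, so the sum in that lemma is still at most $C\kappa^2$. Thus $\|\tilde L\|_1\le2$ on this circle. Cauchy's formula gives the bound on $H_r$. ∎

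*The priors.* Let $K=\lceil\log(100J)\rceil$. Markov's inequality says that a polynomial $P$ of degree at most $K$ satisfies $|P'(0)|\le2K^2\max_{[0,1]}|P|$. So in $C[0,1]$ the function $x$ is at distance at least $1/(2K^2)$ from the span of $1,x^2,\dots,x^K$.

By the Hahn–Banach theorem, a signed measure of norm one annihilates this span and gives $x$ an integral of at least $1/(2K^2)$. Double its negative and positive parts. This gives probability measures $\nu_0,\nu_1$ with equal moments of orders $2,\dots,K$ and with means differing by at least $K^{-2}$.

Under the prior $\pi_i$, let $a_j=\pm\sqrt{zx_j}$, with fair signs and $x_j\sim\nu_i$, all independent.

*Positivity.* By Bernstein's inequality, the supremum norm of $q_a-1$ is at most twice its maximum modulus on a grid of $7J$ equally spaced points. For any fixed $x_j\in[0,1]$, Hoeffding's inequality gives
$$P(\|q_a-1\|_\infty>1/4)\le\eta:=14J\exp\{-J^{2s}/(512\kappa)\}.$$
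Choose $\kappa$ so small that $2\sqrt z\le1/4$ and $J\eta\le1/1000$ for all $J$.

*Closeness of the mixtures.* Put $\Phi_a=\tilde L_a$ for good $a$, and $\Phi_a=0$ otherwise. Then $\|\Phi_a\|_1\le2$. Pass from $\pi_0$ to $\pi_1$ one coordinate at a time, conditioning at step $j$ on the other coordinates.

Except with probability $\eta$, setting $a_j=0$ gives $\|q_a-1\|_\infty\le1/4$. In that case every value of $a_j$ is good. By Lemma 5.4(b), the change in the average of $\Phi_a$ then has norm at most $\sum_{r>K}2\cdot4^{-r}\le4^{-K}$. Consequently
$$\|E_{\pi_0}\Phi_a-E_{\pi_1}\Phi_a\|_1\le J(4^{-K}+4\eta)\le1/50.$$

Now condition both priors on $a$ being good. By Lemma 5.4(a), each resulting mixture of the $L_a$ is within $\eta+C\kappa$ in $L^1$ of the corresponding $E_{\pi_i}\Phi_a$. The two laws of $Me$ are therefore at distance at most $1/2$.

*Separation.* Lemma 5.2 gives $\gamma(f_a)=\gamma(f_0)(1+2z\sum x_j)$. Under $\pi_i$, Chebyshev's inequality shows that $\sum x_j$ is within $J/(4K^2)$ of its mean except with probability $4K^4/J$. This is at most $1/10$ when $J_0$ is large, and the probability remains below $1/8$ after conditioning. Lemma 5.1 applies with $2\Delta=\gamma(f_0)Jz/K^2$. Hence
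$$R_s\ge cJ^{-2s}K^{-2}\ge cT_*^{-2s}/\log^2(2T_*).\qquad∎$$

### Proof of THEOREM 4.1

*Upper bound.* The bias of $\tilde\gamma_T$ is at most $T^{-2s}$. Let $f_T$ be the function whose Fourier transform is $\varphi$ restricted to $[-T,T]$. The variance formula for U-statistics gives
$$\operatorname{var}\tilde\gamma_T\le\frac4n\int f_T^2f+\frac{4\gamma T}{\pi nk}.$$
The last term is at most $CT^{-4s}$.

For the first term use the Hölder and Hausdorff–Young inequalities. If $s>1/6$, then $\int f_T^2f\le C\|\varphi\|_{3/2}^3\le C$. If $s\le1/6$, then
$$\int f_T^2f\le\|f_T\|_4^2\|f\|_2\le C\|\varphi 1_{[-T,T]}\|_{4/3}^2\le CT^{1/2-2s}\le CnT^{-4s},$$
since $T^{4s+1}=nk\le n^2$. This proves the upper bound.

*Lower bound.* Two normal laws whose scales differ by $cn^{-1/2}$ give $R_s\ge cn^{-1/2}$. Let $J=\lceil(nk)^{1/(4s+1)}\rceil$. If $J<k$, or if $J$ is bounded, this already proves the theorem. So assume that $J\ge k$ and that $J$ is large.

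In this proof $f_0$ is the standard normal density. Fix an integer $r\ge8s+5$ and a nonzero smooth function $b$, supported in $(0,1)$ and orthogonal to all polynomials of degree less than $r$. For independent fair signs $a_j$, put
$$u_a(x)=\varepsilon\sum_{j=0}^{J-1}a_jb(Jx-j),\qquad\varepsilon=\kappa J^{-s},\qquad f_a=f_0+u_a=f_0(1+g_a).$$
Then $|g_a|\le C\varepsilon$, so $f_a$ is a density for small $\kappa$. Its Sobolev integral is bounded, by interpolation between $\|u_a\|_2\le C\varepsilon$ and $\|u_a^{(r)}\|_2\le C\varepsilon J^r$. Taylor's formula gives
$$\Big|\int u_a\psi\Big|\le C\varepsilon J^{-r}\max_{[0,1]}|\psi^{(r)}|.\tag{5.5}$$
In particular, $\gamma(f_a)-\gamma(f_0)\ge c\varepsilon^2$ for large $J$.

Let $L_a$ now be the likelihood ratio for the centered errors of one group. Under $f_0$ these are independent of the group mean. Hence
$$L_a=E_U\prod_{i=1}^k\{1+g_a(e_i-\bar e+U)\},\qquad U\sim N(0,1/k).$$
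To compute $E_0L_aL_{a'}$, take independent copies $U,U'$ and put
$$w_i=e_i-\bar e+(U+U')/2,\qquad\delta=(U'-U)/2.$$
Then $\delta\sim N(0,1/(2k))$ is independent of $w$. The density of $w$ relative to the standard normal law is
$$\sqrt2\exp(-k\bar w^2/2)=\sqrt2\,E_\xi\exp\Big(\mathrm i\xi\sum_iw_i\Big),\qquad\xi\sim N(0,1/k).$$
Thus $E_0L_aL_{a'}=\sqrt2\,E_{\xi,\delta}I^k$, where
$$I=\int\exp(\mathrm i\xi w)f_0(w)\{1+g_a(w-\delta)\}\{1+g_{a'}(w+\delta)\}\,dw.$$
Write $I=\exp(-\xi^2/2)+B_1+B_2$. Here $B_1$ contains the two linear terms and $B_2$ is the product term.

Let $\Omega=\{|\xi|\le\sqrt J\}$. Since $|I|\le2$, the complement of $\Omega$ contributes at most $\exp(-J/2)$ to $E_0L_aL_{a'}$. On $\Omega$,
$$|B_1|\le CJ^{-r/2},\qquad|E_\delta B_2|\le CJ^{(1-r)/2}.\tag{5.6}$$
For the first bound, apply (5.5) to $\psi(x)=\exp\{\mathrm i\xi(x\pm\delta)\mp x\delta-\delta^2/2\}$. For the second, substitute $x=w-\delta$ and $x'=w+\delta$. This gives
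$$E_\delta B_2=\iint u_a(x)u_{a'}(x')\,\frac{\exp(\mathrm i\xi w)f_0(w)p(\delta)}{2f_0(x)f_0(x')}\,dx\,dx',$$
where $p$ is the density of $\delta$. On $[0,1]^2$ the $r$th derivative of the fraction in $x$ is at most $C\sqrt k(|\xi|+\sqrt k)^r\le CJ^{(r+1)/2}$. Apply (5.5) again.

Put $B=(B_1+B_2)1_\Omega$ and expand $I^k$ on $\Omega$. The leading term contributes at most $\sqrt2E\exp(-k\xi^2/2)=1$. By (5.6), the linear term contributes at most $CkJ^{(1-r)/2}$. The remaining terms have modulus at most
$$\exp(k|B|)-1-k|B|\le\exp(k^2|B|^2)-1.$$
Since $\sqrt2\{\exp(x)-1\}\le\exp(2x)-1$ for $x\ge0$, it follows that
$$E_0L_aL_{a'}\le\big(1+CkJ^{(1-r)/2}\big)\,E_{\xi,\delta}\exp(2k^2|B|^2).$$
Raise this to the power $n/k$. Jensen's inequality, (5.6) and $nk\le J^{4s+1}$ give
$$(E_0L_aL_{a'})^{n/k}\le\exp(C/J)\,E_{\xi,\delta}\exp(4nk|B_2|^2).$$

For fixed $a',\xi,\delta$, the quantity $B_2$ is a sum $\sum_ja_j\beta_j$ with $|\beta_j|\le C\varepsilon^2/J$. Therefore $nk\sum_j|\beta_j|^2\le C\kappa^4$. Hoeffding's inequality gives $E_a\exp(4nk|B_2|^2)\le1+C\kappa^4$.

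The chi-square divergence of the mixture law of $Me$ from its law under $f_0$ is
$$E_{a,a'}(E_0L_aL_{a'})^{n/k}-1\le C\kappa^4+C/J.$$
For small $\kappa$ and large $J$, Lemma 5.1 yields $R_s\ge c\varepsilon^2\ge c(nk)^{-2s/(4s+1)}$. ∎

## REFERENCES

Abbe, E. and Boix, E. (2018). An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.

Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Ann. of Math.* 194.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* 36.

Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle* 12.

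Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Koul, H. L., Sievers, G. L. and McKean, J. W. (1987). An estimator of the scale parameter for the rank analysis of linear models under general score functions. *Scand. J. Statist.* 14.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24.

Lehmann, E. L. (1963). Nonparametric confidence intervals for a shift parameter. *Ann. Math. Statist.* 34.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.* 24.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23. arXiv:1108.1210.

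Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2016). Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573.

Schweder, T. (1975). Window estimation of the asymptotic variance of rank estimators of location. *Scand. J. Statist.* 2.

Sievers, G. L. (1982). A consistent estimate of a nonparametric scale parameter. Technical report, Western Michigan University.
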